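# Deterministic Distributed Coloring with Few Messages

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many messages a deterministic CONGEST algorithm needs to color an $n$-node graph. We assume that nodes know the identifiers of their neighbors ($\mathrm{KT}_1$), that identifiers and colors have $O(\log n)$ bits, and that local computation is free. Given a rooted spanning tree of depth $D$, we solve $(\mathit{degree}+1)$-list coloring deterministically with $O(n\log^8 n)$ messages in $O(D\log^4 n)$ rounds, however dense the graph is. The number of messages is optimal up to the polylogarithmic factor. In the congested clique with known identifiers, no tree has to be given and the algorithm takes $O(\log^4 n)$ rounds. Earlier near-linear message bounds for $(\Delta+1)$-coloring required randomization.

Without a tree, we compute a $(\Delta+1)$-coloring deterministically with $\tilde O(n\Delta^{7/8})$ messages in $\tilde O(n\Delta^{1/8})$ rounds, where the maximum degree $\Delta$ is known to the nodes. To our knowledge, this is the first deterministic CONGEST algorithm for the problem with polynomially many rounds and a subquadratic number of messages.

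## 1 Introduction

In the CONGEST model, a network is a graph $G=(V,E)$ with $n$ nodes, $m$ edges and maximum degree $\Delta$. All nodes start together, and in each synchronous round a node may send $O(\log n)$ bits over each incident edge. Local computation is unrestricted. Write $[k]=\{0,\dots,k-1\}$. Nodes have distinct identifiers in $[N]$, and colors come from $[C]$, where $N,C\le\operatorname{poly}n$. The values $n,N,C$ are known to all nodes.

We measure both the number of rounds and the total number of messages. As is usual when one aims for fewer than $m$ messages, we work in the $\mathrm{KT}_1$ model, in which each node initially knows the identifiers of its neighbors. The notation $\tilde O$ hides $\operatorname{polylog}n$ factors.

**Communication in Deterministic Coloring.** In $(\mathit{degree}+1)$-list coloring, each node $v$ privately holds a list $L(v)\subseteq[C]$ of $\deg(v)+1$ colors. It must output one of them, and adjacent nodes must output different colors. Bamberger, Kuhn and Maus [BKM20] solved this problem deterministically in time $\tilde O(\operatorname{diam}(G))$ by letting each node choose its color one bit at a time.

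Their algorithm communicates in two ways. It aggregates over a spanning tree to select a common seed, and it exchanges information about the lists over every edge of $G$. Ghaffari and Kuhn [GK21] later removed the first kind of communication. However, the first kind costs only $\tilde O(n)$ messages, while the second can cost $\Omega(n^2)$. We therefore ask the opposite question.

> *If we keep the tree, can a deterministic coloring algorithm leave almost all other edges silent?*

We show that it can.

### 1.1 Our Contributions in CONGEST

A rooted tree is *given* if every node knows its parent and its children. We always assume that its depth $D$ is at least 1.

**Theorem 1.1.** *There is a deterministic $\mathrm{KT}_1$ CONGEST algorithm that, given a rooted spanning tree of depth $D$, solves $(\mathit{degree}+1)$-list coloring with $O(n\log^8 n)$ messages in $O(D\log^4 n)$ rounds. The tree may use communication links that are not edges of the graph to be colored.*

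Every deterministic algorithm needs $\Omega(n)$ messages in this setting (Observation 2.2). Building the tree is not included in the bound. It can be built with $\tilde O(n)$ messages if nodes have private coins, which gives the following.

**Corollary 1.2.** *In connected $\mathrm{KT}_1$ CONGEST networks with private randomness, $(\mathit{degree}+1)$-list coloring can be solved with high probability using $\tilde O(n)$ messages and $\tilde O(n)$ rounds.*

For coloring without lists, we save a polynomial factor on dense graphs even with neither a tree nor randomness.

**Theorem 1.3.** *Fix an integer $p\ge1$, let $\delta=1/(2p+6)$, and assume that the nodes know $\Delta$. There is a deterministic $\mathrm{KT}_1$ CONGEST algorithm that computes a $(p\Delta+1)$-coloring with $O(n\Delta^{1/2+3\delta}\log^2 n)$ messages in $O(n\Delta^{\delta}\log^2 n)$ rounds.*

Thus $\Delta+1$ colors cost $\tilde O(n\Delta^{7/8})$ messages, and $O(\Delta)$ colors cost $\tilde O(n\Delta^{1/2+\varepsilon})$ messages for any fixed $\varepsilon>0$. We do not know whether these exponents are optimal. Both algorithms use tables of polynomial size that depend only on the global parameters. Each node finds them by exhaustive local search.

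### 1.2 Our Contribution in the CONGESTED CLIQUE

In the CONGESTED CLIQUE, any two nodes can communicate directly, and $G$ is only the input. In its $\mathrm{KT}_1$ version, every node knows all identifiers and its own neighbors in $G$.

**Corollary 1.4.** *There is a deterministic $\mathrm{KT}_1$ CONGESTED CLIQUE algorithm that solves $(\mathit{degree}+1)$-list coloring with $O(n\log^8 n)$ messages in $O(\log^4 n)$ rounds.*

### 1.3 Related Work

**Deterministic Coloring.** In CONGEST, $(\mathit{degree}+1)$-list coloring takes $O(\log^2C\log n)$ rounds [GK21], and $(\Delta+1)$-coloring takes $O(\sqrt\Delta+\log^*n)$ rounds [FK26]. In the CONGESTED CLIQUE, both problems take $O(1)$ rounds [CDP20, CCDM23]. These algorithms optimize time and use $\Omega(n^2)$ messages in the worst case. We do not improve their round complexity.

**Coloring with Few Messages.** Pai, Pandurangan, Pemmaraju and Robinson [PPPR21] proved that comparison-based $(\Delta+1)$-coloring needs $\Omega(n^2)$ messages in $\mathrm{KT}_1$ CONGEST. By hashing identifiers, they obtained a randomized algorithm with $\tilde O(n^{3/2})$ messages. With shared randomness, a bound of $\tilde O(n)$ messages is implicit in the work of Flin et al. [FGHKN24], which builds on palette sparsification [ACK19]. Halldórsson and Janfaza [HJ26] recently achieved this bound in $O(\log^3\log n)$ rounds, also with shared randomness.

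These near-linear algorithms rely on a random sample hitting a color that no neighbor has taken. To apply the method of conditional expectations to this event directly, a node would have to know which colors are taken. That is the information we cannot afford to send.

**Techniques We Build On.** Fixing a seed over a tree is due to [CPS17], and we shorten seeds by Newman's argument [New91]. Prefix extension and its potential come from [BKM20]. We use the variant of Assadi, Chakrabarti, Ghosh and Stoeckl [ACGS23], which counts taken colors with multiplicity. Their streaming algorithm keeps the states of all nodes in one memory, so it does not face our communication problem.

Hashing nodes and colors into bins while postponing some nodes appears in [CFGUZ19, CDP20], and [PPPR21] evaluates such a hash locally in $\mathrm{KT}_1$. Giving later nodes more options is the idea of asymmetric palette sparsification [AY25]. Section 3 uses codewords for identifiers in the spirit of [Lin92] and a growth rule in the spirit of [Awe85].

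### 1.4 Our Algorithms in a Nutshell

**Public prefixes.** Suppose first that $G$ is regular, and rename the colors by a hash function. A common seed assigns a bit string to each identifier, and each node promises to take a color whose name starts with its string. A node then knows the promises of its neighbors without any messages.

Consider a prefix shared by about $k$ colors of $L(v)$. About $k\pm\tilde O(\sqrt k)$ neighbors of $v$ are hashed to it. To leave enough room, we excuse an $\tilde O(1/\sqrt k)$ fraction of the nodes from promises of this length. They make shorter promises and are colored later.

A node whose promise leaves it $k$ colors chooses its remaining bits as in [BKM20]. For each bit, it must count its neighbors in the two halves of its current range. The promises settle this for all but $\tilde O(\sqrt k)$ neighbors, and it asks those. So at each scale, $\tilde O(n/\sqrt k)$ nodes pay $\tilde O(\sqrt k)$ messages each.

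**Unknown degrees.** In general, the length of a promise depends on the degree of the node, which its neighbors do not know. This causes two problems.

First, $v$ must certify on its own that there is room for it. For this we give each identifier a public *window* of lengths that its promise avoids, whatever its degree is.

Second, $v$ does not know whom to ask. We show that whenever it is too expensive for $v$ to ask $u$, it is cheap for $u$ to inform $v$ without being asked.

**No common seed.** Without a tree, adjacent nodes may use different seeds and never notice. We restrict each identifier to a fixed set of colors, so that a node can cheaply contact every neighbor that could conflict with it under *any* seed. Groups of nodes that meet in this way merge, and a group selects a new seed only after it has grown noticeably.

## 2 Degree+1 List Coloring with Near-Linear Communication

We identify nodes with their identifiers. Logarithms are binary, and $H=\lceil\log n\rceil+1$. We write $s\preceq s'$ if the string $s$ is a prefix of $s'$. The nodes first learn $D$ over the tree and then follow a fixed schedule. Standard tools are collected in Section 5.

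The main technical statement is the following.

**Lemma 2.1.** *In the setting of Theorem 1.1, a deterministic preprocessing step with $O(D\log n)$ rounds and $O(n\log^6 n)$ messages assigns a level $a_v\in[H]$ to each node. For each level $a$ there is a deterministic procedure, called an iteration, with the following guarantee.*

*Suppose that the current partial list coloring was produced by iterations, that all nodes of level greater than $a$ are colored, and that no node of level less than $a$ is colored. Then an iteration extends the coloring to at least half of the uncolored nodes of level $a$, and to no other node. It uses $O(D\log^2 n)$ rounds and at most $B_a$ messages, where $\sum_aB_a=O(n\log^7 n)$.*

**Proof of Theorem 1.1.** After the preprocessing, run $H$ iterations for each level $a=H-1,\dots,0$. Since $2^H>n$, each level is finished before the next begins. This takes $O(H^2D\log^2 n)=O(D\log^4 n)$ rounds and $O(n\log^6n)+H\sum_aB_a=O(n\log^8 n)$ messages. ∎

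**Observation 2.2.** *Let $C\ge n^2$. On any regular graph of positive degree, with any given tree, every deterministic algorithm sends at least $n/2$ messages for some choice of lists.*

*Proof.* If a node has a list on which it never outputs a list color unless it receives a message, give it that list. For any other node $v$, consider the colors that it outputs, over all lists, when it receives nothing. This set meets every list of size $\deg(v)+1$, so it misses at most $\deg(v)$ colors. Since $\sum_v\deg(v)<C$, some color $c$ lies in all these sets. Give each of these nodes a list on which silence leads to $c$. The nodes that receive nothing must then form an independent set, and in a regular graph such a set has at most $n/2$ nodes. ∎

Section 2.1 defines the public labels and shows that random labels work. Section 2.2 determines which neighbors communicate. Section 2.3 extends the prefixes and proves Lemma 2.1.

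### 2.1 Public Prefixes: A Zero Round Random Experiment

Let $Z=128\sqrt{\ln(16n)}$, let $\kappa$ be the least integer with $2^{\kappa/2}\ge4HZ$, and set
$$P=4Z\,2^{\kappa/2}=O(\log^2n),\qquad W=H+\lceil\log C\rceil .$$
We draw the following *labels* independently.

- Each color $c\in[C]$ gets a **name** in $\{0,1\}^W$. It consists of $H$ uniform bits followed by the binary representation of $c$. Names are therefore distinct.
- Each identifier $u\in[N]$ gets a uniform **address** $x_u\in\{0,1\}^W$.
- Each identifier gets a **window**. For integers $0\le\alpha<\beta\le H$ with $\beta-\alpha>\kappa$, the window is the interval $(\alpha,\beta]$ with probability $Z2^{-(\beta-\alpha)/2}$. With the remaining probability it is empty.

The last distribution is well defined, because the probabilities for each $\alpha$ sum to at most $4Z2^{-\kappa/2}\le1/H$.

A *scale* is an integer $j\in\{1,\dots,H\}$. For an identifier $u$ and a scale $j$, let $e=\max\{0,j-\kappa\}$ and define
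$$a(u,j)=\begin{cases}\alpha&\text{if the window of $u$ is $(\alpha,\beta]$ and contains $e$,}\\ e&\text{otherwise.}\end{cases}$$
Then $a(u,j)\in[H]$, and **$a(u,j)$ never lies in the window of $u$**. Moreover, for every $a$,
$$\Pr[a(u,j)=a]\le P\,2^{-(j-a)/2}.\tag{1}$$
For $a>e$ the probability is zero, and for $a=e$ the right side is at least 1. For $0\le a<e$ we have $e=j-\kappa$, and the probability is at most $\sum_{\beta\ge e}Z2^{-(\beta-a)/2}\le4Z2^{-(e-a)/2}$, which equals the right side.

The scale of a node $v$ is $j_v=\lceil\log|L(v)|\rceil+1$, so that
$$2^{j_v}/4<|L(v)|\le2^{j_v}/2 .$$
Its **level** is $a_v=a(v,j_v)$, and its **home** $I_v$ consists of the first $a_v$ bits of $x_v$. The algorithm will maintain the following invariant.

> **Promise.** The name of the color of $v$ starts with $I_v$.

For a string $s$, let $\lambda_v(s)$ be the number of colors in $L(v)$ whose name starts with $s$.

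**Definition 2.3.** A neighbor $u$ is *harmless* for $v$ if $a_v\ge1$, the window of $u$ is $(a_v-1,j_v]$, and no color in $L(v)$ has a name that starts with the first $j_v$ bits of $x_u$. The set $R_v$ of *rivals* of $v$ consists of the neighbors $u$ with $I_v\preceq x_u$ that are not harmless. Node $v$ *has room* if $|R_v|<\lambda_v(I_v)$.

A harmless neighbor $u$ has $a_u<a_v$ or $a_u>j_v$. In the first case it is colored after $v$. In the second case its promise keeps it out of $L(v)$. Node $v$ cannot tell which case holds, but it can compute $R_v$ from the labels and its own input.

**Lemma 2.4.** *Each node has room with probability at least $1-1/(4n)$.*

*Proof.* Condition on the address and window of $v$. If $a_v=0$, then $|R_v|\le\deg(v)<\lambda_v(I_v)$. Otherwise $a_v\le j_v-\kappa$, and we put
$$k=2^{j_v-a_v}\ge2^\kappa,\qquad \mu=|L(v)|\,2^{-a_v}\in(k/4,k/2],\qquad \theta=Z\sqrt k/64 .$$
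Since $\sqrt k\ge4Z$, we have $\theta\le k/256$. By Fact 5.1, a sum of independent indicators with mean at most $k$ deviates from its mean by $\theta$ or more with probability at most $2e^{-Z^2/12288}\le1/(8n)$. We use this twice.

First, $\lambda_v(I_v)$ is such a sum with mean $\mu$. So, except with probability $1/(8n)$,
$$\mu-\theta<\lambda_v(I_v)<3k/4 .$$
Condition on names for which this holds. There are $k$ strings of length $j_v$ that extend $I_v$, and at least $k/4$ of them start no name of a color in $L(v)$.

The interval $(a_v-1,j_v]$ has length greater than $\kappa$, so it is drawn as a window with probability $Z/\sqrt{2k}$. Hence the neighbors of $v$ are rivals independently, each with probability at most $2^{-a_v}\bigl(1-Z/(4\sqrt{2k})\bigr)$. It follows that
$$\mathbb E|R_v|\le\mu-\frac k4\cdot\frac{Z}{4\sqrt{2k}}\le\mu-2\theta .$$
So, except with probability $1/(8n)$, we have $|R_v|<\mu-\theta<\lambda_v(I_v)$. ∎

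### 2.2 Whom to Contact

Let $\tau_v=j_v+a_v$. For a string $s$, define the *contact set*
$$Q_v(s)=\bigl\{u\text{ adjacent to }v:\ s\preceq x_u,\text{ and some scale $j$ has }a(u,j)=|s|\text{ and }j+|s|\ge\tau_v\bigr\}.$$
These are the neighbors that, as far as $v$ can tell, might have home $s$ and $\tau_u\ge\tau_v$. Node $v$ can compute $Q_v(s)$ from the labels and its own input. Let $q_v=\max_s|Q_v(s)|$.

**Lemma 2.5.** *Every node $v$ satisfies $\mathbb E[q_v]\le5HP^2=O(\log^5n)$.*

*Proof.* Condition on the labels of $v$, and fix a string $s$ of length $\ell$. By (1), the neighbors belong to $Q_v(s)$ independently, each with probability at most
$$2^{-\ell}\sum_{j\ge\tau_v-\ell}P\,2^{-(j-\ell)/2}=P\sum_{j\ge\tau_v-\ell}2^{-(j+\ell)/2}\le4P\,2^{-\tau_v/2}.$$
Since $\deg(v)\le2^{j_v}/2$, the mean of $|Q_v(s)|$ is at most $\nu=2P\,2^{(j_v-a_v)/2}$. Therefore $\mathbb E\,2^{|Q_v(s)|}\le e^\nu\le2^{2\nu}$.

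The set $Q_v(s)$ is empty unless $|s|<H$, and there are fewer than $2^H$ such strings. By Jensen's inequality, the conditional expectation of $q_v$ is at most
$$\log\sum_{|s|<H}\mathbb E\,2^{|Q_v(s)|}\le H+2\nu .$$
Finally, (1) gives $\mathbb E\,2^{(j_v-a_v)/2}\le HP$. Thus $\mathbb E[q_v]\le H+4HP^2$. ∎

We call an edge $\{u,v\}$ a **link** if $v\in Q_u(s)$ for some $s\preceq x_u$, or if the same holds with $u$ and $v$ exchanged. There are at most $H\sum_vq_v$ links, and each is known to at least one of its endpoints.

**Lemma 2.6.** *Let $u$ and $v$ be adjacent, with $I_v\preceq x_u$. Then $\{u,v\}$ is a link or $u\in Q_v(I_u)$. If also $a_u=a_v$, then $\{u,v\}$ is a link.*

*Proof.* If $\tau_v\ge\tau_u$, the scale $j_v$ shows that $v\in Q_u(I_v)$. As $I_v\preceq x_u$, the edge is a link. If $\tau_u>\tau_v$, the scale $j_u$ shows that $u\in Q_v(I_u)$. When in addition $a_u=a_v$, we have $I_u=I_v\preceq x_v$, so the edge is again a link. ∎

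**Preprocessing.** Give each node the cost
$$f_v=\mathbf 1[v\text{ does not have room}]+\frac{q_v}{20nHP^2}.$$
It depends only on the labels and the input of $v$. By Lemmas 2.4 and 2.5, $\mathbb E\sum_vf_v\le1/2$. Using Lemma 5.3, the nodes deterministically agree on labels with $\sum_vf_v<1$. For these labels,
$$\text{every node has room, and }\ \sum_vq_v=O(n\log^5n).\tag{2}$$
The labels are fixed from now on.

Each node $u$ then sends its level to all nodes in $\bigcup_{s\preceq x_u}Q_u(s)$, and they reply with theirs. Now both endpoints of each link know the link and each other's level. The preprocessing takes $O(D\log n)$ rounds and $O(n\log^6n)$ messages. Later, when a node is permanently colored, it announces its color over all its links.

### 2.3 Extending Prefixes without Knowing the Free Colors

Consider an iteration for level $a$, and assume that all colored nodes have kept their promises. Let $U$ be the set of uncolored nodes of level $a$. Let $G_U$ be the graph on $U$ consisting of the edges of $G$ whose endpoints have the same home. By Lemma 2.6 these edges are links, so each $v\in U$ knows its neighbors in $G_U$.

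A neighbor of level $a_v$ cannot be harmless for $v$, because its level would lie in its window. Hence the neighbors of $v$ in $G_U$ are exactly $R_v\cap U$.

For $u\notin U$, let $y_u$ be the name of its color if $u$ is colored, and let $y_u=x_u$ otherwise. For $v\in U$ and $I_v\preceq s$, define the **slack**
$$\sigma_v(s)=\lambda_v(s)-\bigl|\{u\in R_v\setminus U:\ s\preceq y_u\}\bigr| .$$
It may be negative. For $|s|<W$ it satisfies $\sigma_v(s)=\sigma_v(s0)+\sigma_v(s1)$.

**Lemma 2.7.** *Let $v\in U$ and $I_v\preceq s$.*

1. *We have $\sigma_v(I_v)>\deg_{G_U}(v)$.*
2. *If $|s|=W$ and $\sigma_v(s)>0$, then $\sigma_v(s)=1$, and $s$ names a color of $L(v)$ that no colored neighbor of $v$ has.*
3. *Let $|s|<W$. Suppose that in this iteration $v$ has asked all nodes in $\bigcup_{s'\preceq s}Q_v(s')$ for their permanent colors, if any. Then $v$ can compute $\sigma_v(s0)$ and $\sigma_v(s1)$.*

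*Proof.* (1) Since $v$ has room, $\sigma_v(I_v)\ge\lambda_v(I_v)-|R_v\setminus U|>|R_v\cap U|$.

(2) Names are distinct, so $\lambda_v(s)=\sigma_v(s)=1$, and no $u\in R_v\setminus U$ has $y_u=s$. Suppose that a colored neighbor $u$ has the color named $s$. Then $a_u\ge a_v$, and both $I_u$ and $I_v$ are prefixes of $s$. Hence $I_v\preceq I_u\preceq x_u$.

As $u$ is not a rival, it must be harmless. Its level avoids its window, so $a_u>j_v$. But then $s$ starts with the first $j_v$ bits of $x_u$ and names a color of $L(v)$. This contradicts harmlessness.

(3) Node $v$ knows the set $R_v\setminus U$. It evaluates the slack using $y_u$ if it has learned the color of $u$, and $x_u$ otherwise. The only possible source of error is a colored rival $u$ whose color it has not learned.

For such a node the edge $\{u,v\}$ is not a link, so $u\in Q_v(I_u)$ by Lemma 2.6. Since $u$ was not asked, $I_u\not\preceq s$. Both $x_u$ and $y_u$ extend $I_u$. If $|I_u|\le|s|$, then neither extends $s$. If $|I_u|>|s|$, then they agree in their first $|s|+1$ bits. In both cases, replacing $y_u$ by $x_u$ changes neither $\sigma_v(s0)$ nor $\sigma_v(s1)$. ∎

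We can now run the prefix extension of [BKM20], with slack in place of list size as in [ACGS23].

**Proof of Lemma 2.1.** The preprocessing was described in Section 2.2. In an iteration, each $v\in U$ maintains a string $s_v$ with $\sigma_v(s_v)\ge1$, starting from $s_v=I_v$. All these strings grow by one bit per step until they have length $W$. Define
$$\Phi=\sum_{v\in U}\frac{|\{u:\{u,v\}\in E(G_U),\ s_u=s_v\}|}{\sigma_v(s_v)} .$$
Initially $\Phi<|U|$ by Lemma 2.7(1), unless $U$ is empty and there is nothing to do.

*One step.* Node $v$ queries the sets $Q_v(s')$ with $s'\preceq s_v$ that it has not yet queried in this iteration. By Lemma 2.7(3), it can then compute
$$k_b(v)=\max\{0,\sigma_v(s_vb)\},\qquad \pi_b(v)=\frac{k_b(v)}{k_0(v)+k_1(v)}\qquad(b\in\{0,1\}).$$
Here $k_0(v)+k_1(v)\ge\sigma_v(s_v)\ge1$. Node $v$ sends $s_v$, $k_0(v)$ and $k_1(v)$ to its neighbors in $G_U$.

Choose $r=O(\log n)$ with $2^r\ge\max\{N,2Wn^2\}$. Let $\gamma$ be a uniformly random affine map on the field with $2^r$ elements, which we identify with $[2^r]$. Its seed has $2r$ bits, and its values are uniform and pairwise independent. Node $v$ appends 1 if $\gamma(v)<\pi_1(v)2^r$, and 0 otherwise.

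Bit $b$ is appended with probability at most $\pi_b(v)+2^{-r}$, and never if $k_b(v)=0$. So the slack stays positive for every seed. For an ordered pair $(v,u)$ of neighbors in $G_U$ with $s_u=s_v$, the expected contribution to the new potential is at most
$$\sum_{b:\,k_b(v)>0}\frac{\pi_b(v)+2^{-r}}{k_b(v)}\Pr[u\text{ appends }b]\ \le\ \frac1{k_0(v)+k_1(v)}+2^{-r}\ \le\ \frac1{\sigma_v(s_v)}+2^{-r}.$$
Thus $\Phi$ grows by at most $1/(2W)$ in expectation. Each node knows its own term of the new potential as a function of the seed. Lemma 5.2 with $\eta=1/(2W)$ therefore finds a seed for which $\Phi$ grows by at most $1/W$.

*Keeping colors.* After at most $W$ steps, $\Phi<|U|+1$. By Lemma 2.7(2), every $s_v$ now names a color of $L(v)$ that no colored neighbor has, and every denominator in $\Phi$ equals 1. Two nodes of $U$ with the same string have the same home. Hence $\Phi$ is exactly twice the number of monochromatic edges of $G[U]$, and there are at most $|U|/2$ such edges.

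On each of them, the endpoint with the smaller identifier gives up. All other nodes of $U$ keep their colors and announce them over their links. This properly colors at least half of $U$, and all promises are kept.

*Cost.* The steps take $O(WD\log n)=O(D\log^2n)$ rounds and send $O(n\log^2n)$ messages over the tree. A node $v$ of level $a$ makes at most $Hq_v$ queries. If $E_a$ is the set of links with an endpoint of level $a$, we can therefore take
$$B_a=O\Bigl(n\log^2n+W|E_a|+H\sum_{v:\,a_v=a}q_v\Bigr).$$
Since $\sum_a|E_a|\le2H\sum_vq_v$, the bound (2) gives $\sum_aB_a=O(n\log^7n)$. ∎

## 3 Coloring without a Spanning Tree

We now prove Theorem 1.3. Assume $\Delta\ge1$ and set
$$t=\lfloor\Delta^\delta\rfloor,\qquad K=\bigl\lceil12\sqrt{\Delta\ln N}\,\bigr\rceil,\qquad M=\Bigl\lfloor\frac{\Delta}{t^2K}\Bigr\rfloor .$$

**Lemma 3.1.** *Assume $M\ge t$. Let $U\subseteq V$, where each node knows only whether it belongs to $U$ itself. There is a deterministic algorithm that properly colors all but at most $10|U|/t$ nodes of $G[U]$ with $\Delta$ colors. It uses $O(nt^3K\log n+nt\log^2n)$ messages and $O(nt\log^2n)$ rounds.*

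**Proof of Theorem 1.3.** Any partial coloring can be completed greedily as follows. Each uncolored node asks all its neighbors for their colors and waits for its uncolored neighbors of smaller identifier. It then takes a free color from $[\Delta+1]$ and announces it. This takes $O(n)$ rounds and $O(\Delta)$ messages per uncolored node.

If $M<t$, then $\Delta<t^3K=O(\Delta^{7/8}\sqrt{\log n})$, so $\Delta=O(\log^4n)$. In this case greedy completion alone uses $O(n\Delta)=O(n\sqrt\Delta\log^2n)$ messages.

Otherwise, apply Lemma 3.1 to the uncolored nodes $p$ times, each time with $\Delta$ new colors from $[p\Delta]$. At most $(10/t)^pn$ nodes remain, and we color them greedily with $O(n\Delta/t^p)$ messages. The bounds follow because $t^3K=O(\Delta^{1/2+3\delta}\sqrt{\log n})$ and $1-p\delta=1/2+3\delta$. ∎

For the rest of the section assume $M\ge t$. From $\Delta<t^2K(M+1)$ we get
$$\frac{\Delta}{KM}\le t^2+t.\tag{3}$$

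### 3.1 Restricting the Colors of an Identifier

We form $KM$ disjoint *buckets* of $t^2$ colors each, indexed by $[K]\times[M]$. This uses at most $\Delta$ colors. An identifier $u$ may use only the buckets $(i,g(u,i))$ with $i\in[K]$, where $g$ comes from the next lemma. Its proof is the usual probabilistic construction of an extractor. We write $z^+=\max\{z,0\}$.

**Lemma 3.2.** *There is a map $g:[N]\times[K]\to[M]$ with the following property. For every $v\in[N]$ and every set $\Gamma\subseteq[N]\setminus\{v\}$ of size at most $\Delta$, the numbers $w_i=|\{u\in\Gamma:g(u,i)=g(v,i)\}|$ satisfy*
$$\frac1K\sum_{i\in[K]}\Bigl(\frac{w_i}K-t^2\Bigr)^+\le2t .$$

*Proof.* Choose $g$ uniformly at random. Fix $v$, $\Gamma$ and $T\subseteq[K]$, and condition on $g(v,\cdot)$. Then $\sum_{i\in T}w_i$ is a sum of independent indicators. Its mean is at most $|T|\Delta/M$, which is at most $2t^2K^2$ by (3). By Fact 5.1, the sum exceeds $|T|\Delta/M+tK^2$ with probability at most $2e^{-K^2/6}$.

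There are at most $N^{\Delta+1}2^K$ triples $(v,\Gamma,T)$. We have $K^2/24\ge(\Delta+1)\ln N$, and $K\ge10$ implies $K^2/8>(K+1)\ln2$. By the union bound, some $g$ avoids all these events.

For this $g$, the choice $T=\{i:w_i>\Delta/M\}$ gives $\sum_i(w_i-\Delta/M)^+\le tK^2$. Divide by $K^2$ and apply (3). ∎

All nodes use the lexicographically first such map. A **plan** consists of an index $i_u\in[K]$ for every identifier $u$, together with a linear order on $[N]$. Relative to a plan we use the following terms.

- The *bucket* of $v$ is $(i_v,g(v,i_v))$.
- The *suspects* of $v$ are its neighbors $u$ in $G$ with $g(u,i_v)=g(v,i_v)$. Only they can have the bucket of $v$, whichever plan they follow.
- The *mates* of $v$ are its suspects $u$ with $i_u=i_v$.
- Node $v$ is *crowded* if at least $t^2$ of its mates precede it in the order.

Node $v$ can determine all of these from the plan and its own input.

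**Lemma 3.3.** *Let $F$ be the node set of a given rooted tree. In $O(n\log n)$ rounds and with $O(|F|\log n)$ messages, its nodes can agree on a plan under which at most $9|F|/t$ of them are crowded and their numbers of suspects sum to at most $9t^2K|F|$.*

*Proof.* Draw the indices and the order uniformly and independently. Fix $v$, let $w$ be its number of suspects, and put $\ell=w/K$. Lemma 3.2 gives $\mathbb E(\ell-t^2)^+\le2t$, and hence $\mathbb E\,\ell\le3t^2$.

Given $i_v$, the number $X$ of mates is binomial with mean $\ell$ and variance at most $\ell$. So $\mathbb E|X-\ell|\le\sqrt{\mathbb E\,\ell}\le2t$. Given $X$, the number of mates that precede $v$ is uniform in $\{0,\dots,X\}$. Therefore
$$\Pr[v\text{ is crowded}]=\mathbb E\,\frac{(X+1-t^2)^+}{X+1}\le\frac{1+\mathbb E|X-\ell|+\mathbb E(\ell-t^2)^+}{t^2}\le\frac5t .$$
The cost $f_v=t\cdot\mathbf 1[v\text{ is crowded}]+w/(t^2K)$ thus has expectation at most 8. Lemma 5.3 finds a plan with $\sum_{v\in F}f_v\le9|F|$. ∎

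### 3.2 Merging Groups with Different Plans

**Proof of Lemma 3.1.** We maintain a partition of $U$ into *fragments*. Each fragment has a rooted spanning tree and a subset called its *core*, whose nodes follow a common plan. Initially all fragments are singletons and are *active*. A phase has two steps.

1. Each active fragment selects a plan by Lemma 3.3, and its core becomes the whole fragment. Each of its nodes sends a probe to all its suspects. They reply whether they belong to $U$.
2. Fragments connected by probes between nodes of $U$ are merged. A resulting fragment $F'$ keeps the largest core $A$ of its constituents, with ties broken by identifiers. The other cores are dissolved. The fragment is active in the next phase if and only if $|F'|>(1+1/t)|A|$.

For step 2, we compute a rooted spanning forest of the old tree edges and the probed edges inside $U$. The algorithm of [GHS83] does this for a graph with $m'$ edges in $O(n\log n)$ rounds with $O(m'+n\log n)$ messages. A convergecast and a broadcast then determine $|F'|$ and $A$. So a phase takes $O(n\log n)$ rounds and $O(nt^2K+n\log n)$ messages.

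*Number of phases.* A fragment that does not merge in a phase is inactive afterwards. So if $F'$ is active in the next phase, it contains a fragment $F$ that sent probes in the current phase. The core of $F$ was all of $F$, and hence $|F'|>(1+1/t)|F|$. By induction, a fragment that is active in phase $i$ has at least $(1+1/t)^{i-1}$ nodes. After $O(t\log n)$ phases no fragment is active. All nodes run this fixed number of phases, which gives the stated bounds.

*Number of uncolored nodes.* Call a node *settled* if it lies in a final core and is not crowded under the plan of that core. Every core $A$ is exactly the set for which its plan was selected, so it has at most $9|A|/t$ crowded nodes. Its fragment is inactive, so it has at most $|A|/t$ nodes outside $A$. Thus at most $10|U|/t$ nodes of $U$ are not settled.

*Coloring the settled nodes.* Every node of a core has probed its suspects, and fragments never split. So all its suspects in $U$ lie in its own fragment. Now suppose that two adjacent settled nodes have the same bucket, each under its own plan. Then they are suspects of each other. They therefore lie in the same core, follow the same plan, and are mates.

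Each settled node tells its mates that it is settled, and waits until the settled mates that precede it have announced their colors. There are fewer than $t^2$ of them, so it can take an unused color of its bucket. It announces this color to its mates. Waiting follows a linear order within each core, so all settled nodes are properly colored after $O(n)$ rounds. This uses $O(nt^2K)$ further messages. ∎

## 4 List Coloring in the CONGESTED CLIQUE and with Private Coins

**Proof of Corollary 1.4.** All nodes know the star centered at the smallest identifier. Apply Theorem 1.1 with this tree, which has depth 1. ∎

**Proof of Corollary 1.2.** King, Kutten and Thorup [KKT15] construct a spanning tree of a connected $\mathrm{KT}_1$ CONGEST network with high probability, using private coins, $\tilde O(n)$ messages and $\tilde O(n)$ rounds. Root this tree by running [GHS83] on its edges, and apply Theorem 1.1 with $D\le n$. ∎

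## 5 Basic Derandomization Tools

We use the following form of the Chernoff bound.

**Fact 5.1.** *If $X$ is a sum of independent indicators, $\mathbb EX\le k$ and $0\le\theta\le k$, then $\Pr[|X-\mathbb EX|\ge\theta]\le2e^{-\theta^2/(3k)}$.*

In the next two lemmas, $F\subseteq V$ is the node set of a given rooted tree of depth at most $D$. The first is the distributed method of conditional expectations [CPS17, BKM20].

**Lemma 5.2.** *Let $r=O(\log n)$ and $\eta\ge1/\operatorname{poly}n$. Suppose that each $v\in F$ knows a function $f_v:\{0,1\}^r\to[0,\operatorname{poly}n]$. In $O(D\log n)$ rounds and with $O(|F|\log n)$ messages, the nodes can deterministically agree on a seed $z$ with $\sum_vf_v(z)\le\mathbb E\sum_vf_v+\eta$, where the expectation is over a uniform seed.*

*Proof.* Fix the bits in order. For both values of the next bit, each node computes its conditional expectation and rounds it down to a multiple of $\eta/(rn)$. The sums of these numbers have $O(\log n)$ bits and are collected at the root, which broadcasts the value with the smaller sum. Each sum has error at most $\eta/r$. So the total conditional expectation grows by at most $\eta/r$ per bit. ∎

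The second lemma uses Newman's argument [New91] to remove the restriction on the seed length. The *input* $J_v$ of a node consists of its identifier, the identifiers of its neighbors, and its list, if it has one.

**Lemma 5.3.** *Let $\Omega$ be a finite probability space and let $f(J,\omega)\in[0,\operatorname{poly}n]$ be a function of an input $J$ and an outcome $\omega\in\Omega$. Assume that all nodes know $\Omega$ and $f$. In $O(D\log n)$ rounds and with $O(|F|\log n)$ messages, the nodes of $F$ can deterministically agree on an outcome $\omega$ with*
$$\sum_{v\in F}f(J_v,\omega)\le\sum_{v\in F}\mathbb E f(J_v,\cdot)+\frac14 .$$

*Proof.* There are $2^{O(n\log n)}$ possible inputs. Draw a table of $2^r$ independent outcomes, where $2^r$ is a sufficiently large polynomial in $n$. By Hoeffding's inequality and the union bound, with positive probability the table average of $f(J,\cdot)$ is at most $\mathbb Ef(J,\cdot)+1/(8n)$ for every input $J$.

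This property does not depend on the instance. So every node can compute the lexicographically first such table without communication. Apply Lemma 5.2 with $\eta=1/8$ to the index into the table. ∎
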